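\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\begin{document}
\begin{center}
{\bf ON THE DIRECTIONAL DIFFERENTIABILITY OF THE METRIC PROJECTION\\
IN THE PLATE OBSTACLE PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Shapiro, and later Akmal, Nam, and Veerman, built planar convex sets whose metric projections are not directionally differentiable. We ask whether this happens for the set of $H^2$ functions above an interior obstacle in dimension two or three, which is the feasible set in plate contact and in state-constrained elliptic control. For $H^4$ obstacles and $L^2$ loads, we prove that the directional derivative exists whenever the effective load points toward the obstacle near the contact set. Nothing is assumed about the shape of that set, and the derivative is computed from an explicit curvature term. Without the sign condition, the derivative can fail to exist even for a flat obstacle and a $C^\infty$ load.\\[1ex]
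{\bf AMS subject classifications.} 49J40, 49J52, 49K40, 90C31}

\section{A Convex Set Defined by an Obstacle}

Let $d\in\{2,3\}$, let $\Omega\subset\R^d$ be a bounded domain that is convex or has smooth boundary, and let $V$ be either $H^2_0(\Omega)$ or $H^2(\Omega)\cap H^1_0(\Omega)$. Fix $\kappa\ge0$ and give $V$ the inner product
$$a(v,h):=\int_\Omega(\Delta v\,\Delta h+\kappa vh)\,dx .$$
Its norm $\|\cdot\|$ is equivalent to that of $H^2(\Omega)$, and $V$ embeds compactly in $C(\overline\Omega)$. For an obstacle $\psi\in C(\overline\Omega)\cap H^4_{\rm loc}(\Omega)$ with $\psi<0$ on $\partial\Omega$, define
$$K:=\{v\in V\;|\;v\ge\psi\},$$
and let $\Pi$ be the metric projection onto $K$. A \emph{load} $f\in L^2(\Omega)$ determines $v_f\in V$ by $a(v_f,h)=\int fh$. If $d=2$, $\kappa=0$, and $V=H^2_0(\Omega)$, then $y:=\Pi(v_f)$ is the deflection of a clamped plate above the obstacle.

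Put $u:=y-\psi\ge0$. The \emph{contact set} $Z:=\{u=0\}$ is a compact subset of $\Omega$. The functional $a(y-v_f,\cdot)$ is nonnegative on nonnegative functions and annihilates the functions that vanish near $Z$. It is therefore given by a finite measure $\mu\ge0$ with support $\Sigma\subset Z$, and
\begin{equation}\label{pde}
\Delta^2u=\mu+p,\qquad\mbox{where }p:=f-\kappa y-\Delta^2\psi\in L^2_{\rm loc}(\Omega).
\end{equation}
We call $p$ the \emph{effective load}. For a plate over a flat obstacle it is just $f$.

Metric projections need not be directionally differentiable. Kruskal \cite{Kr} showed this in $\R^3$, Shapiro \cite{Sh} in $\R^2$, and Akmal, Nam, and Veerman \cite{ANV} for a planar set with $C^{1,1}$ boundary. Those sets were made for the purpose, and one would like to know what happens for the sets met in applications. For the analogue of $K$ in $H^1_0$, Mignot \cite{Mi} and Haraux \cite{Ha} proved that the derivative always exists. They used truncation to show that the set is polyhedric, so that it has no curvature. Truncation is not available in $H^2$, and $K$ does have curvature. The closest earlier result that we know is due to Rao and Soko{\l}owski \cite{RS}, who treat $H^2_0$ under a hypothesis on $\Sigma$ that restores polyhedricity.

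We show in Theorem \ref{main} that if $p\le0$ near $Z$, then for every $v\in V$ the directional derivative of $\Pi$ at $v_f$ in the direction $v$ exists and is the solution of
$$\mbox{minimize }\ \|h-v\|^2+\int\frac{|\nabla h|^2}{\Delta u}\,d\mu\quad\mbox{ subject to }\ h\in V,\ h\ge0\mbox{ on }Z,\ h=0\mbox{ on }\Sigma .$$
This covers, for example, a plate lying on a flat floor under any downward $L^2$ load. Theorem \ref{counter} shows that the sign condition cannot be dropped, and that smoothness of the data is no substitute for it. The sign enters only through Theorem \ref{key}, which is the goal of the present section.

We first fix some notation. Let $G(x):=1/(4\pi|x|)$ if $d=3$, and $G(x):=\frac1{2\pi}\log(R/|x|)$ with $R:=10\,{\rm diam}\,\Omega$ if $d=2$. We write $B_r$ for the ball of radius $r$ about the point under discussion, and $(v)_r$ for the mean of $v$ over $B_r$. In Sections 1 and 2, $\chi\in C^\infty_c(\Omega)$ satisfies $0\le\chi\le1$ and $\chi=1$ near $Z$. A set is \emph{polar} if its $H^1$ capacity is zero, and \emph{q.e.} means outside a polar set.

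The following facts are standard; see \cite{AH}. Sets of $\sigma$-finite $\mathcal H^{d-2}$ measure are polar, and the potential $G*\sigma$ of a finite measure $\sigma$ on $\Omega$ is finite q.e. A function $v\in H^1_{\rm loc}$ will be identified with the limit of its means, which exists q.e.\ and is quasicontinuous. For q.e.\ $x$, the functions $|\nabla v|\,|\cdot-x|^{1-d}$ and $|\nabla v|^2G(\cdot-x)$ are integrable near $x$. We then call $x$ a \emph{regular point} of $v$. At such a point,
\begin{equation}\label{reg}
(|v-v(x)|^2)_r\to0\quad\mbox{and}\quad r^2(|\nabla v|^2)_r\to0\quad\mbox{as }r\to0 .
\end{equation}
Since $d\le3$, the Sobolev and Poincar\'e inequalities give, for $h\in H^2$,
\begin{equation}\label{sob}
\sup_{z\in B_r}|h(z)-h(x)-(\nabla h)_r\cdot(z-x)|\le Cr^2(|D^2h|^2)_r^{1/2}.
\end{equation}
Thus $h$ is differentiable in the classical sense at each regular point of $\nabla h$.

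The first lemma is essentially due to Frehse \cite{Fr1,Fr2} and to Caffarelli and Friedman \cite{CF}. We include a proof of the form that we need.

\begin{Lemma}\label{regularity}
We have $u\in C^{1,1}_{\rm loc}(\Omega)\cap H^3_{\rm loc}(\Omega)$, and $\nabla u$ is differentiable everywhere. The function $w:=\Delta u$ is upper semicontinuous and equals the limit of its means everywhere. On $Z$ we have $\nabla u=0$ and $0\le D^2u\le wI$. The measure $\mu$ vanishes on polar sets, and for $\Omega'\Subset\Omega$,
\begin{equation}\label{mult}
\int_{\Omega'}v^2|\nabla w|^2\,dx+\int v^2\,d\mu\le C\|v\|^2_{H^1(\Omega)}\quad\mbox{for all }v\in H^1(\Omega).
\end{equation}
\end{Lemma}
\pf Let $\Phi$ be a radial fundamental solution of $\Delta^2$ with $\Delta\Phi=-G$. Then $|D^2\Phi|\le CG$ for $|x|\le{\rm diam}\,\Omega$. By \eqref{pde}, $u=\Phi*\mu+u_1$ with $u_1\in H^4_{\rm loc}\subset C^2$. Hence $w=\Delta u_1-G*\mu$ is upper semicontinuous with values in $[-\infty,\infty)$. If $w$ were negative at a point of $Z$, then $u$ would be strictly superharmonic near a minimum point. So $w\ge0$ on $Z$, and $G*\mu$ is bounded on $\Sigma$. If $x'$ is a point of $\Sigma$ nearest to $x\in\Omega$, then $|x'-z|\le2|x-z|$ for $z\in\Sigma$. It follows that $G*\mu$ is bounded on $\Omega$, and that $D^2u$ is locally bounded.

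The means of $G(\cdot-z)$ over small balls about $x$ are at most $G(x-z)$. By dominated convergence, every $x$ is a Lebesgue point of $D^2u=D^2\Phi*\mu+D^2u_1$. The maps $r^{-1}(\nabla u(x+r\,\cdot)-\nabla u(x))$ are then equi-Lipschitz on the unit ball, with derivatives converging in $L^1$ to $D^2u(x)$. This proves that $\nabla u$ is differentiable at $x$. The assertions on $Z$ hold because $u$ is minimal there.

Finally, let $M:=\sup_\Omega G*\mu$ and $U:=M-G*\mu$, so that $0\le U\le M$ and $\Delta U=\mu$. Testing with $v^2U$ and with $v^2$, after mollifying $U$, gives
$$\int v^2|\nabla U|^2\le4M^2\int|\nabla v|^2,\qquad\int v^2\,d\mu\le4M\int|\nabla v|^2\qquad\mbox{for }v\in C_c^\infty(\Omega).$$
Thus $w\in H^1_{\rm loc}$, $u\in H^3_{\rm loc}$, and $\mu$ vanishes on polar sets. Since $\nabla\Delta u_1\in L^4_{\rm loc}$ and $H^1\subset L^4$, we obtain \eqref{mult} by density and a cutoff. \qed

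\begin{Definition}
Let $\Sigma_0:=\{x\in\Sigma\;|\;w(x)=0\}$ and
$$\mathcal C:=\{h\in V\;|\;h\ge0\mbox{ on }Z,\ h=0\mbox{ on }\Sigma\}.$$
With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define
$$Q(h):=\int\frac{|\nabla h|^2}{w}\,d\mu\quad\mbox{if }h\in\mathcal C,\qquad Q(h):=\infty\quad\mbox{if }h\in V\setminus\mathcal C .$$
We say that the load $f$ is \emph{pressing} if $p\le0$ a.e.\ on some open set containing $\Sigma_0$.
\end{Definition}

In particular, $f$ is pressing if $p\le0$ near $Z$, and also if $\Sigma_0$ is empty.

\begin{Lemma}\label{rank}
If $h\in\mathcal C$, then $D^2u\,\nabla h=w\nabla h$ q.e.\ on $\Sigma$.
\end{Lemma}
\pf The map $(h,\nabla u)$ vanishes on $\Sigma$ and is differentiable q.e. Let $E$ be the set of points of $\Sigma$ at which it has a derivative of rank at least two. At $x\in E$, all limits of secant directions of $\Sigma$ lie in the kernel of this derivative, whose dimension is at most $d-2$. If $d=2$, then $x$ is isolated in $\Sigma$, so $E$ is countable. If $d=3$, there are $i\in\{1,2,3\}$ and $n\in\mathbb N$ such that $|z-x|\le2|z_i-x_i|$ for all $z\in\Sigma$ with $|z-x|<1/n$. Then $E$ is covered by countably many Lipschitz curves. In both cases $E$ is polar.

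Where the rank is at most one, there is a unit vector $\nu$ such that $D^2u=w\,\nu\otimes\nu$ and $\nabla h\in\R\nu$. The identity follows. \qed

The lemma says nothing on $\Sigma_0$. To treat that set, we use two consequences of the inequality $p\le0$.

\begin{Lemma}\label{apriori}
Suppose that $B_{4r}\Subset\Omega$ and $p\le0$ a.e.\ on $B_{4r}$. Then, with $w^-:=\max\{-w,0\}$,
\begin{equation}\label{cacc}
(w^2)_r^{1/2}+\sup_{B_r}w^-\le Cr^{-2}(u)_{4r}.
\end{equation}
If in addition $B_{4r}\cap Z=\emptyset$, then
\begin{equation}\label{doubling}
(u)_{2r}\le C(u)_r .
\end{equation}
The constant $C$ depends only on $d$.
\end{Lemma}
\pf By scaling, let $r=1$. Choose $\zeta\in C_c^\infty(B_4)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_2$. Let $N_0,N_1,N_2$ be the $L^2$ norms of $\zeta^2u$, $\zeta^3\nabla u$, $\zeta^4w$. Since $u=0$ on $\Sigma$, equation \eqref{pde} gives $\int w\,\Delta(\zeta^8u)\le0$, and so $N_2\le C(N_1+N_0)$. Integration by parts gives $N_1^2\le N_0N_2+CN_0N_1$. Therefore $N_1+N_2\le CN_0$, and
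$$N_0^2\le\|\zeta^4u\|_{L^\infty}\int_{B_4}u\le C\|\Delta(\zeta^4u)\|_{L^2}\,(u)_4\le CN_0\,(u)_4 .$$
Thus $\|w\|_{L^2(B_2)}\le C(u)_4$.

Next, test $\Delta w\le\mu$ with $\varphi\min\{w^-/\delta,1\}$, where $0\le\varphi\in C^\infty_c(B_4)$. This function vanishes on $Z$, and letting $\delta\to0$ yields $\int\nabla w^-\cdot\nabla\varphi\le0$. So $w^-$ is subharmonic in $B_4$, and \eqref{cacc} follows from the mean value inequality.

If $B_4$ misses $Z$, then $w$ is superharmonic in $B_4$. For $x\in B_1$, Green's formula then shows that the mean of $u$ over $B(x,3)$ is at most $u(x)+\frac{9}{2(d+2)}\Delta u(x)$. This mean is at least $(2/3)^d(u)_2$, because $u\ge0$. Multiply by a fixed nonnegative function in $C_c^\infty(B_1)$ with integral one, and integrate by parts to get \eqref{doubling}. \qed

We come to the main point. Finiteness of $Q(h)$ gives $\nabla h=0$ on $\Sigma_0$ only $\mu$-almost everywhere, whereas approximation in $H^2$ requires this quasi everywhere. The idea is to view $w$ as a supersolution of the Schr\"odinger operator with potential $\mu/w$, in the spirit of the strong maximum principle of Ancona and of Brezis and Ponce \cite{BP}. That principle does not apply, since $w$ may change sign. We use the sign of $u$ instead.

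\begin{Theorem}\label{key}
If $f$ is pressing and $Q(h)<\infty$, then $\nabla h=0$ q.e.\ on $\Sigma_0$.
\end{Theorem}
\pf Consider the finite measure $\sigma:=w^{-1}|\nabla h|^2\mu+|D^2h|^2dx$. Quasi every point of $\Sigma_0$ is a regular point of $\nabla h$ at which $G*\sigma$ is finite. Take such a point as the origin, and suppose that $\nabla h(0)\ne0$. Multiplying $h$ by a positive constant, we may assume that $e:=-\nabla h(0)$ is a unit vector. We work in a ball about $0$ on which $p\le0$.

\emph{Step 1: $u$ does not vanish to infinite order at $0$.} Since $h(0)=0$ and $h$ is differentiable at $0$, we have $h<0$ on $B(se,s/2)$ for all small $s>0$. As $h\ge0$ on $Z$, these balls miss $Z$. Hence $I(s):=\int_{B(se,s/8)}u$ is positive. For $s':=10s/9$ we have $B(s'e,s'/8)\subset B(se,s/4)$, so \eqref{doubling} gives $I(s')\le CI(s)$. By iteration, there is $n_0$ such that
\begin{equation}\label{finite}
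\limsup_{r\to0}r^{-n_0}(u)_r>0 ,
\end{equation}
where, from now on, all balls are centered at $0$. Also $(u)_r>0$ for all small $r$.

\emph{Step 2: a mean value inequality.} Put $\phi:=\min\{|\nabla h|,1\}$. Then $\phi^2\mu\le w\sigma$ on $\Sigma$ and $|\nabla\phi|^2dx\le\sigma$. By the choice of the origin,
$$\varepsilon(r):=\int_{B_r}G\,d\sigma+\int_{B_r}|\nabla\phi|\,|x|^{1-d}\,dx+(|1-\phi|^2)_r^{1/2}\to0\quad\mbox{as }r\to0 .$$
Fix $\lambda\ge1$ and a small $r$. Let $N>0$ be the right side of \eqref{cacc}, and put
$$L:=\lambda N,\qquad W:=L\big(1-\exp(-w/L)\big).$$
On $B_r$ we have $w\ge-L$, and hence
\begin{equation}\label{W}
\exp(-w/L)\le3,\qquad|W|\le2L,\qquad0\le w-W\le2L^{-1/5}|w|^{6/5}.
\end{equation}
Let $\gamma\ge0$ be a Lipschitz function that vanishes outside $B_r$. By \eqref{mult}, we may test $\Delta w\le\mu$ with the $H^1_0$ function $\gamma\phi^2\exp(-w/L)$. This gives
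\begin{align*}
-\int\phi^2\nabla W\cdot\nabla\gamma
&\le\int\gamma\phi^2\exp(-w/L)\,d\mu+\int\gamma\exp(-w/L)\Big(2\phi\nabla\phi\cdot\nabla w-\frac{\phi^2|\nabla w|^2}{L}\Big)\\
&\le\int_\Sigma\gamma w\exp(-w/L)\,d\sigma+3L\int\gamma|\nabla\phi|^2\ \le\ 4L\int\gamma\,d\sigma .
\end{align*}
Consequently,
\begin{equation}\label{test}
-\int\nabla(\phi^2W)\cdot\nabla\gamma\le4L\int\gamma\,d\sigma+4L\int|\nabla\phi||\nabla\gamma| .
\end{equation}
Let $G_s:=\max\{G-G|_{\partial B_s},0\}$, and let $M_s$ denote the mean over $\partial B_s$. For $0<\delta<s\le r$, take $\gamma:=G_s-G_\delta$, extended continuously to $0$. The left side of \eqref{test} becomes $M_s(\phi^2W)-M_\delta(\phi^2W)$. Now $W\le w$, $w$ is upper semicontinuous, and $w(0)=0$. Thus $\limsup_{\delta\to0}M_\delta(\phi^2W)\le0$, and we obtain
\begin{equation}\label{mean}
M_s(\phi^2W)\le4L\varepsilon(r)\quad\mbox{for }0<s\le r .
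\end{equation}

\emph{Step 3: $u$ vanishes to infinite order at $0$.} Since $u(0)=0$, Green's formula gives, for $s\le r$,
$$M_su=\int G_sw=\int G_s\phi^2W+\int G_s(1-\phi^2)W+\int G_s(w-W).$$
The kernel $G_s$ is radial and nonnegative, and $(G_s^{5/2})_r^{2/5}\le Cr^{2-d}$. By \eqref{mean}, the first term is at most $Cr^2L\varepsilon(r)$. To the other two we apply \eqref{W} and H\"older's inequality with exponents $5/2$ and $5/3$. They are at most $Cr^2L\varepsilon(r)$ and $Cr^2L^{-1/5}N^{6/5}$, respectively. Averaging over $s$, we get
$$(u)_r\le C\big(\lambda\varepsilon(r)+\lambda^{-1/5}\big)(u)_{4r},$$
with $C$ depending only on $d$. Let $r\to0$ and then $\lambda\to\infty$. We find that $(u)_r/(u)_{4r}\to0$, and so $(u)_r=O(r^n)$ for every $n$. This contradicts \eqref{finite}. \qed

\section{The Metric Projection}

For $v\in V$ and $t>0$, let
$$h_t:=\frac{\Pi(v_f+tv)-\Pi(v_f)}{t}.$$
The \emph{directional derivative} $D_v\Pi(v_f)$ is the limit of $h_t$ in the norm of $V$ as $t\to0^+$. Since $\Pi$ is nonexpansive, $\|h_t\|\le\|v\|$. Define
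$$Q_t(h):=\frac2t\int h\,d\mu\quad\mbox{if }u+th\ge0,\qquad Q_t(h):=\infty\quad\mbox{otherwise}.$$
Note that $Q_t\ge0$. Expanding $\|y+th-v_f-tv\|^2$, we see that
\begin{equation}\label{quot}
h_t\ \mbox{ minimizes }\ \|h-v\|^2+Q_t(h)\ \mbox{ over }h\in V .
\end{equation}
We therefore study the limit of $Q_t$. The lemmas of this section hold for every $f\in L^2(\Omega)$.

\begin{Lemma}\label{lower}
If $t_j\to0^+$ and $k_j\to h$ weakly in $V$, then $Q(h)\le\liminf_jQ_{t_j}(k_j)$.
\end{Lemma}
\pf We may assume that the numbers $Q_{t_j}(k_j)$ are finite and converge to a finite limit $q$. Then $k_j\ge0$ on $Z$ and $\int k_j\,d\mu\to0$. Since $k_j\to h$ uniformly, $h\in\mathcal C$.

Fix $\xi\in\R^d$. For $x\in\Sigma$ and large $j$, the constraint at $x-t_j\xi$ gives
$$\frac{2k_j(x)}{t_j}\ge2\,\frac{k_j(x)-k_j(x-t_j\xi)}{t_j}-\frac{2u(x-t_j\xi)}{t_j^2}.$$
The first quotient on the right tends to $\xi\cdot\nabla h$ weakly in $H^1$ near $\Sigma$, and hence weakly in $L^2(\mu)$ by \eqref{mult}. The last term tends boundedly to $\xi\cdot D^2u\,\xi\le w|\xi|^2$. Integrating over the pieces of a finite Borel partition of $\Sigma$, with one vector for each piece, we get
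$$q\ge\int\big(2\xi\cdot\nabla h-w|\xi|^2\big)\,d\mu$$
for all simple vector fields $\xi$, and then for all $\xi\in L^2(\mu;\R^d)$. The choice $\xi=\nabla h/(w+\delta)$ yields $q\ge\int|\nabla h|^2(w+\delta)^{-1}d\mu$. Let $\delta\to0^+$. \qed

For the reverse inequality, define
$$Q^+(h):=\inf\Big\{\limsup_{t\to0^+}Q_t(k_t)\;\Big|\;k_t\to h\mbox{ in }V\Big\}.$$
A diagonal argument shows that the infimum is attained and that $Q^+$ is lower semicontinuous in norm. We use Hedberg's approximation theorem \cite[Theorem 9.1.3]{AH}. Applied to $\chi h$, it gives the following statement.
\begin{quote}
(H) Let $F\subset Z$ be compact, and let $h\in V$ satisfy $h=0$ on $F$ and $\nabla h=0$ q.e.\ on $F$. Then there are $\eta_j\in C^\infty(\R^d)$ with $0\le\eta_j\le1$, each vanishing near $F$, such that $\eta_jh\to h$ in $V$.
\end{quote}
Let $\mathcal N$ be the convex cone of all $k\in\mathcal C$ with $\nabla k=0$ q.e.\ on $\Sigma$.

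\begin{Lemma}\label{inner}
If $\xi\in C_c^\infty(\Omega;\R^d)$ and $k\in\mathcal N$, then $Q^+(\xi\cdot\nabla u+k)\le\int\xi\cdot D^2u\,\xi\,d\mu$.
\end{Lemma}
\pf By (H) and lower semicontinuity, we may assume that $k=0$ near $\Sigma$. Choose a nonnegative function in $C^\infty_c(\Omega\setminus\Sigma)$ that equals one on $Z\cap\supp k$. After adding an arbitrarily small positive multiple of it, we may also assume that $k\ge0$ near $Z$. Put
$$k_t(x):=\frac{u(x+t\xi(x))-u(x)}{t}+k(x).$$
Since $u\in H^3_{\rm loc}$, we have $k_t\to\xi\cdot\nabla u+k$ in $V$. For small $t$, the function $u+tk_t=u(\cdot+t\xi)+tk$ is nonnegative. Indeed, both terms are nonnegative near $Z$, and elsewhere the first is bounded away from zero. Finally,
$$Q_t(k_t)=\frac2{t^2}\int u(x+t\xi(x))\,d\mu\to\int\xi\cdot D^2u\,\xi\,d\mu$$
by Lemma \ref{regularity} and dominated convergence. \qed

We would like to take $\xi=\nabla h/w$. This field is at best of class $H^1$, which is one derivative too few. The next lemma recovers that derivative.

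\begin{Lemma}\label{product}
Let $F$ be compact, and let $b\in H^2(\R^d)$ have compact support and vanish on $F$. Let $\theta\in H^1(\R^d)$ satisfy $\Delta\theta=\theta$ outside $F$, and suppose that $T:=\theta\Delta b+2\nabla b\cdot\nabla\theta$ belongs to $L^2$. Then $b\theta\in H^2$ and $\|b\theta\|_{H^2}\le C\|T\|_{L^2}$. Moreover, the continuous representative of $b\theta$ vanishes on $F$, and $\nabla(b\theta)=\theta\nabla b$ q.e.\ on $F$.
\end{Lemma}
\pf We have $b\theta\in H^1$, because $b$ is bounded and $\theta,\nabla b\in L^4$. For a test function $\varphi$, the continuous function $b\varphi$ vanishes on $F$, so it belongs to $H_0^1(\R^d\setminus F)$. Therefore
$$\int\nabla(b\theta)\cdot\nabla\varphi=\int\big(\nabla\theta\cdot\nabla(b\varphi)+\nabla b\cdot\nabla(\theta\varphi)-2\varphi\nabla b\cdot\nabla\theta\big)=-\int(b\theta+T)\varphi .$$
Thus $(\Delta-1)(b\theta)=T$ on $\R^d$, which gives the estimate.

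About a point of $F$ we have $|b|\le Cr^{1/2}$ on $B_r$, while $(|\theta|)_r=o(r^{-1/2})$ because $\theta\in L^6$. Hence $(b\theta)_r\to0$. If the point is regular for $\theta$ and $\nabla b$, then $|b|\le Cr$ on $B_r$. By \eqref{reg}, the means of $b\nabla\theta$ tend to zero, and those of $\theta\nabla b$ tend to the product of the values at that point. \qed

\begin{Lemma}\label{upper}
If $h\in\mathcal C$ and $\nabla h=0$ q.e.\ on $\Sigma_0$, then $Q^+(h)\le Q(h)$.
\end{Lemma}
\pf \emph{Step 1: fields of class $H^1$.} For $\xi\in H^1(\R^d;\R^d)$, let $\tilde\xi_i$ be the component of $\xi_i$ orthogonal to $H^1_0(\R^d\setminus Z)$ in $H^1(\R^d)$. Then $\tilde\xi=\xi$ q.e.\ on $Z$, and $\Delta\tilde\xi=\tilde\xi$ outside $Z$. The functions $b_i:=\chi\partial_iu$ vanish on $Z$, have bounded gradients, and satisfy $|\Delta b_i|\le C(1+|\nabla w|)$. By \eqref{mult} and Lemma \ref{product}, the formula
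$$\Lambda\xi:=\chi\,\tilde\xi\cdot\nabla u$$
defines a bounded linear map from $H^1(\R^d;\R^d)$ to $V$, with $\Lambda\xi=0$ on $Z$ and $\nabla\Lambda\xi=D^2u\,\xi$ q.e.\ on $Z$. If $\xi$ is smooth, then $\Lambda\xi-\chi\xi\cdot\nabla u\in\mathcal N$, and Lemma \ref{inner} gives
\begin{equation}\label{rough}
Q^+(\Lambda\xi+k)\le\int\xi\cdot D^2u\,\xi\,d\mu\quad\mbox{for all }k\in\mathcal N .
\end{equation}
By density, \eqref{mult}, and lower semicontinuity, \eqref{rough} holds for every $\xi\in H^1(\R^d;\R^d)$.

\emph{Step 2: a special case.} Suppose that $\nabla h=0$ q.e.\ on $\Sigma\cap\{w<\delta\}$ for some $\delta>0$. The field $\xi:=\chi\nabla h/\max\{w,\delta\}$ belongs to $H^1$ by \eqref{mult}. By Lemma \ref{rank}, $D^2u\,\xi=\nabla h$ q.e.\ on $\Sigma$. Hence $h-\Lambda\xi\in\mathcal N$, and \eqref{rough} gives $Q^+(h)\le\int\xi\cdot\nabla h\,d\mu=Q(h)$.

\emph{Step 3: the general case.} Choose open sets $O_j$ with capacities tending to zero such that the restriction of $w$ to $\Sigma\setminus O_j$ is continuous. Let $\theta_j$ be the capacitary potential of $\Sigma\cap O_j$ in $H^1(\R^d)$. Thus $0\le\theta_j\le1$, $\theta_j=1$ q.e.\ on $\Sigma\cap O_j$, $\theta_j\to0$ in $H^1$, and $\theta_j-\Delta\theta_j\ge0$ with equality outside $\Sigma$. Testing the last inequality with $\varphi^2(1-\theta_j)$ gives
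$$\|\varphi\nabla\theta_j\|_{L^2}\le C\|\varphi\|_{H^1},$$
first for test functions and then for all $\varphi\in H^1$, with $C$ independent of $j$. The left side tends to zero when $\varphi$ is bounded. By density, it does so for every $\varphi\in H^1$, and in particular for the components of $\nabla(\chi h)$. Also $\theta_j\Delta(\chi h)\to0$ in $L^2$. Lemma \ref{product}, with $F=\Sigma$, now shows that
$$k_j:=(1-\chi\theta_j)h\to h\ \mbox{ in }V,\qquad\nabla k_j=(1-\theta_j)\nabla h\ \mbox{ q.e.\ on }\Sigma .$$
Since $k_j$ lies between $0$ and $h$, it belongs to $\mathcal C$.

The set $\Sigma_0\setminus O_j$ is compact. By (H), there is a smooth $\eta_j$ with values in $[0,1]$, vanishing near this set, such that $\|\eta_jk_j-k_j\|<1/j$. Then $\eta_jk_j\in\mathcal C$, and its gradient equals $\eta_j(1-\theta_j)\nabla h$ q.e.\ on $\Sigma$. On $\Sigma$, this gradient vanishes q.e.\ outside the compact set $(\Sigma\setminus O_j)\cap\supp\eta_j$, where $w$ is continuous and positive. Step 2 therefore gives $Q^+(\eta_jk_j)\le Q(\eta_jk_j)\le Q(h)$. Let $j\to\infty$. \qed

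Mosco convergence of second-order quotients is known to govern the differentiability of projections; see \cite{Do}. Curvature terms for pointwise constraints go back to semi-infinite programming and to the envelope-like effect of Kawasaki; see \cite{Ka,BS}. The theorem below identifies the limit for the set $K$ without any description of $Z$ or $\mu$.

\begin{Theorem}\label{main}
Let $f\in L^2(\Omega)$ be pressing. Then $Q_t$ converges to $Q$ in the sense of Mosco as $t\to0^+$. For every $v\in V$, the derivative $D_v\Pi(v_f)$ exists and is the unique minimizer of
$$\|h-v\|^2+\int\frac{|\nabla h|^2}{\Delta u}\,d\mu\quad\mbox{over }h\in\mathcal C .$$
If in addition $Z=\Sigma$, then $\Pi$ is G\^ateaux differentiable at $v_f$.
\end{Theorem}
\pf Theorem \ref{key} and Lemma \ref{upper} give $Q^+\le Q$. Together with Lemma \ref{lower}, this is Mosco convergence.

Put $E_t:=\|\cdot-v\|^2+Q_t$ and $E:=\|\cdot-v\|^2+Q$. Every sequence $t_j\to0^+$ has a subsequence along which $h_{t_j}$ converges weakly to some $h$. Given $k\in V$, choose $k_t\to k$ with $\limsup Q_t(k_t)\le Q(k)$. By \eqref{quot},
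$$E(h)\le\liminf_jE_{t_j}(h_{t_j})\le\limsup_jE_{t_j}(h_{t_j})\le\limsup_jE_{t_j}(k_{t_j})\le E(k).$$
Thus $h$ is the unique minimizer of the proper, strictly convex function $E$. Taking $k=h$ and using Lemma \ref{lower} again, we get $\|h_{t_j}-v\|\to\|h-v\|$. Hence the convergence is strong, and $h_t\to h$ as $t\to0^+$.

If $Z=\Sigma$, then $Q$ is a quadratic form whose domain is a linear subspace, so $h$ depends linearly on $v$. \qed

We give two applications. The first concerns the model problem of state-constrained optimal control \cite{Ca}.

\begin{Corollary}
Let $\alpha>0$, let $\psi$ be a negative constant, and let $y_0\in L^2(\Omega)$. Consider the problem
$$\mbox{minimize }\ \|y-y_0\|_{L^2}^2+\alpha\|q\|_{L^2}^2\quad\mbox{subject to }\ -\Delta y=q,\ \ y\in H^1_0(\Omega),\ \ y\ge\psi .$$
If $y_0\le\psi$ a.e.\ near the contact set of the optimal state, then the map from the target to the optimal control is directionally differentiable at $y_0$, as a map from $L^2(\Omega)$ to itself.
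\end{Corollary}
\pf Take $V=H^2\cap H_0^1$, $\kappa=1/\alpha$, and $f=y_0/\alpha$. The optimal state is $y=\Pi(v_f)$, and $p=(y_0-y)/\alpha\le0$ near $Z$. \qed

The second is an exact test for quadratic growth in nonconvex problems. Sufficient conditions without a curvature term were given in \cite{CRT}. The passage from a curvature functional to an exact test follows \cite{CW}.

\begin{Corollary}
Let $J:V\to\R$ be of class $C^2$, and let $y\in K$ satisfy $J'(y)(z-y)\ge0$ for all $z\in K$. Suppose that the bilinear form $J''(y)-a$ is compact and that $J'(y)=a(y-v_f,\cdot)$ for some pressing $f\in L^2(\Omega)$. Then $J(z)\ge J(y)+c\|z-y\|^2$ holds for some $c>0$ and all $z\in K$ near $y$ if and only if
$$J''(y)(h,h)+Q(h)>0\quad\mbox{for all }h\in\mathcal C\setminus\{0\}.$$
\end{Corollary}
\pf Stationarity means that $y=\Pi(v_f)$. Uniformly for bounded $k$ with $y+tk\in K$, we have
$$2t^{-2}\big(J(y+tk)-J(y)\big)=Q_t(k)+J''(y)(k,k)+o(1).$$
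Necessity follows from $Q^+\le Q$. If the growth condition fails, there are $t_j\to0^+$ and unit vectors $k_j$, converging weakly to some $h$, along which the right side has nonpositive upper limit. Lemma \ref{lower} and compactness give $Q(h)+J''(y)(h,h)+1-\|h\|^2\le0$. Then $h\in\mathcal C\setminus\{0\}$, and the test fails at $h$. \qed

\section{A Smooth Load with Nondifferentiable Metric Projection}

In this section $\kappa=0$ and $\psi=-1$. As in \cite{Sh,ANV}, we make the difference quotients alternate between two behaviors along a sparse sequence of scales. Here the contact set will act at some scales as a nearly free hinge, while at others it resists rotation.

Write $x=(x',s)\in\R^{d-1}\times\R$, and put $I:=[0,1]^{d-1}$ and $\Gamma:=I\times\{0\}$. After a translation and a dilation, $\Omega$ contains $[-1,2]^d$. Let $\chi\in C^\infty_c(\Omega)$ take values in $[0,1]$ and equal one on this cube. We consider two choices of a profile $\omega$ and of parameters depending on a large integer $n$:
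\begin{center}
\begin{tabular}{lllll}
Case $A$: & $\omega(s)=\exp(-1/s^2)$, & $\epsilon=1/n$, & $t=\exp(-2n)$, & $m=\exp(-n)$;\\[.5ex]
Case $B$: & $\omega(s)=s^4$, & $\epsilon=n^{-3/2}\log n$, & $t=\epsilon^3\log n$, & $m=n^{-4}\log^4n$.
\end{tabular}
\end{center}
In both cases $\omega(0)=0$, and as $n\to\infty$,
\begin{equation}\label{param}
n^{-3/2}+\frac{t}{mn}+\frac{\omega(\epsilon)}{t}=o(\epsilon).
\end{equation}
Choose a smooth function $\omega_0\ge0$ on $\R^{d-1}$ whose zero set is $I$, and define
$$u_0:=\chi\,\big(\omega(s)+\omega_0(x')\big)+1-\chi,\qquad f_0:=\Delta^2u_0,\qquad v:=s\chi,\qquad g:=\Delta^2v .$$
The zero set of $u_0$ is $\Gamma$, and $v=v_g$. We measure rotation about $\Gamma$ by the seminorm
$$[h]:=\sup_{|s|\le1}\int_I|\partial_sh(x',s)|\,dx'\le C\|h\|_{H^1}^{1/2}\|h\|^{1/2}\le C_0\|h\| .$$
For a load $f$, set
$$D(f,t):=\Big[\frac{\Pi(v_f+tv)-\Pi(v_f)}{t}-v\Big].$$
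Since $\Pi$ is nonexpansive, there is $C_1\ge1$ such that
\begin{equation}\label{stable}
|D(f,t)-D(\tilde f,t)|\le C_1t^{-1}\|f-\tilde f\|_{L^\infty}.
\end{equation}

\begin{Lemma}\label{block}
Let $\rho\in C_c^\infty(\R^{d-1})$ be even and nonnegative, with integral one and support in $\{|x'|\le1/4\}$. For all large $M$, there is a nonnegative $C^2$ function $U_M$, supported in the unit ball and vanishing on $\{s=0\}$, such that
$$\Delta^2U_M=\rho\,\mathcal H^{d-1}|_{\{s=0\}}+F_M,\qquad\Delta U_M=2M\ \mbox{ on }\supp\rho\times\{0\}.$$
Here $F_M$ is smooth and $\|F_M\|_{C^j}\le C_jM$ for every $j$.
\end{Lemma}
\pf Let $b_0=b_1=b_2=0$, $b_3=\rho$, and $b_{j+4}=-2\Delta_{x'}b_{j+2}-\Delta_{x'}^2b_j$. By Borel's lemma, there is $b\in C_c^\infty(B(0,1/2))$ with $\partial_s^jb(x',0)=b_j(x')$ for all $j$. Then $\Delta^2b$ vanishes to infinite order on $\{s=0\}$, and $|b|\le Cs^2$. Take $0\le\zeta\in C_c^\infty(B(0,1))$ equal to one on $B(0,1/2)$. The function $U_M:=M\zeta s^2+b\,{\bf 1}_{\{s>0\}}$ has the required properties. \qed

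We now define $u_k$ and $f_k$ by induction. At stage $k\ge1$, choose a large $n=n_k$, and let $\epsilon$, $t=t_k$, and $m$ be as above. Put $\delta:=2^{-k-3}/n$ and $M:=n\log n$. Divide $\Gamma$ into $n^{d-1}$ cells of side $1/n$, and let $c$ run through their centers. Set
$$u_k:=u_{k-1}+m\delta^2\sum_cU_M\Big(\frac{\cdot-c}{\delta}\Big),\qquad
f_k:=f_{k-1}+m\delta^{-2}\sum_cF_M\Big(\frac{\cdot-c}{\delta}\Big).$$
Then $\Delta^2u_k=f_k+\mu_1+\dots+\mu_k$, where the new measure $\mu_k\ge0$ is supported in $\Gamma$ and has mass
\begin{equation}\label{mass}
|\mu_k|=mn^{d-1}\delta^{d-2}=2^{-(k+3)(d-2)}mn .
\end{equation}
The function $u_k$ is nonnegative with zero set $\Gamma$, and $u_k-1$ has compact support. Hence $\Pi(v_{f_k})=u_k-1$, with contact measure $\mu_1+\dots+\mu_k$. For each $\beta\ge0$ we also have
\begin{equation}\label{incr}
\|f_k-f_{k-1}\|_{C^\beta}\le C_{k,\beta}\,m\,n^{3+\beta}\log n .
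\end{equation}
As $n\to\infty$, this bound tends to zero for every $\beta$ in Case $A$, and for every $\beta<1$ in Case $B$.

\begin{Lemma}\label{hinge}
For each $k$, we have $\displaystyle\lim_{\tau\to0^+}D(f_k,\tau)\le C_0\Big(\sum_{j\le k}\frac1{\log n_j}\Big)^{1/2}$.
\end{Lemma}
\pf Each summand of $u_k$ is nonnegative and vanishes on $\Gamma$, so its Laplacian is nonnegative there. Thus $\Delta u_k\ge2mM$ on $\supp\mu_j$, with the parameters of stage $j$. In particular, $\Sigma_0$ is empty for the load $f_k$, and Theorem \ref{main} applies. On $\Gamma$ we have $v=0$ and $|\nabla v|=1$. By \eqref{mass}, $Q(v)\le\sum_{j\le k}1/\log n_j$. The minimizing property of the derivative gives $\|D_v\Pi(v_{f_k})-v\|^2\le Q(v)$. \qed

\begin{Lemma}\label{clamp}
With the earlier stages fixed, $D(f_k,t_k)>1/3$ whenever $n_k$ is large enough.
\end{Lemma}
\pf Let $h$ be the difference quotient for the load $f_k$ at $t=t_k$. Then $\|h\|\le\|v\|$ and $h\ge0$ on $\Gamma$. Comparison with $0$ in \eqref{quot} gives $\int h\,d\mu_k\le t\|v\|^2/2$.

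The measures $\mathcal H^{d-1}|_\Gamma$ and $\mu_k/|\mu_k|$ give each cell the same mass $n^{1-d}$ and the same barycenter $c$. By \eqref{sob}, $h$ differs on that cell from an affine function by at most $Cn^{d/2-2}\|D^2h\|_{L^2(B(c,1/n))}$. These balls have bounded overlap. Summing and using the Cauchy--Schwarz inequality, \eqref{mass}, and \eqref{param}, we obtain
$$\int_Ih(x',0)\,dx'\le\frac1{|\mu_k|}\int h\,d\mu_k+Cn^{-3/2}=o(\epsilon).$$

Let $E\subset I$ consist of the points $x'$ whose vertical line misses all the balls $B(c,\delta)$ of stages $1,\dots,k$. Stage $j$ excludes measure at most $2^{-j-2}$, so $|E|\ge1/2$. For $x'\in E$ we have $u_k(x',-\epsilon)=\omega(\epsilon)$, and the constraint gives $h(x',-\epsilon)\ge-\omega(\epsilon)/t$. Since $v=s$ on $[-1,2]^d$, it follows that
$$[h-v]\ge\frac1\epsilon\int_E\big((h-v)(x',-\epsilon)-(h-v)(x',0)\big)\,dx'\ge|E|-o(1).$$
This proves the lemma. \qed

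\begin{Theorem}\label{counter}
Let $\kappa=0$ and $\psi=-1$. There are $f,g\in C_c^\infty(\Omega)$ such that $(\Pi(v_f+tv_g)-\Pi(v_f))/t$ has no limit as $t\to0^+$, not even a weak one. The contact set of $\Pi(v_f)$ is a line segment if $d=2$ and a square if $d=3$.

The same conclusions hold for another load $f$ that is strictly positive near the contact set and belongs to $C^{0,\beta}(\overline\Omega)$ for every $\beta<1$.
\end{Theorem}
\pf Put $\tau_0:=1$. At stage $k$, use Lemma \ref{clamp} and \eqref{incr} to choose $n_k$ so large that
$$t_k<\frac{\tau_{k-1}}2,\qquad D(f_k,t_k)>\frac13,\qquad\frac1{\log n_k}\le\frac{2^{-k}}{25C_0^2},\qquad\|f_k-f_{k-1}\|_{C^{\beta_k}}\le\frac{2^{-k}\tau_{k-1}}{100C_1}.$$
Here $\beta_k:=k$ in Case $A$ and $\beta_k:=k/(k+1)$ in Case $B$. By Lemma \ref{hinge}, we can then choose $0<\tau_k<t_k$ with $D(f_k,\tau_k)<1/4$.

The loads $f_k$ converge to a compactly supported function $f$. In Case $A$ it is of class $C^\infty$. In Case $B$ it is of class $C^{0,\beta}$ for all $\beta<1$, and it is positive on $\Gamma$, because $f_0=24$ there and $\|f-f_0\|_{L^\infty}<1$. The function $\Pi(v_f)+1=\lim_ku_k$ is at least $u_0$ and vanishes on $\Gamma$. So the contact set is $\Gamma$.

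Finally, $\|f-f_k\|_{L^\infty}\le\tau_k/(100C_1)$, and \eqref{stable} gives
$$D(f,t_k)>\frac13-\frac1{100},\qquad D(f,\tau_k)<\frac14+\frac1{100}\qquad\mbox{for all }k .$$
Thus $D(f,t)$ has no limit as $t\to0^+$. Weak convergence in $V$ implies convergence in $H^1$, and hence in the seminorm $[\,\cdot\,]$. The difference quotients therefore have no weak limit. \qed

\begin{Remark}{\rm
We have not decided the case of a smooth effective load that is strictly positive near $\Sigma_0$, nor the case $d\ge4$. We conjecture that for $d\in\{2,3\}$ the conclusion of Theorem \ref{main} holds with no sign condition when $f$ and $\psi$ are real analytic.}
\end{Remark}

\end{document}
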